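# Deterministic Black-Box Optimization Beats Binary Search If and Only If Approximate Model Counting Can Be Derandomized

Claude

*Autonomous unpublished manuscript*

## Abstract

An SMT solver can be turned into an optimizer by calling it repeatedly. If the objective takes $L$-bit integer values, binary search needs $L$ calls. If there are $N$ local optima, procedures such as SYMBA may visit all of them, although about $\log N$ well-chosen calls would suffice.

We determine what it takes to do better. We study deterministic polynomial-time optimizers that read the Boolean and arithmetic part of a formula, reach its background constraints only through a black-box solver, and may consult a SAT oracle for free. Here $N$ refers to the part that is read. We prove that three statements are equivalent:

1. Some optimizer saves a single call over binary search whenever $N\le 2^{L^\varepsilon}$, for a fixed $\varepsilon>0$.
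2. Some optimizer solves every linear real arithmetic instance in $\log N+3$ calls.
3. Projected model counts can be approximated in deterministic polynomial time with a SAT oracle.

Saving that one call would therefore prove exponential circuit lower bounds for $\mathsf{E}^{\mathsf{NP}}$. We obtain corresponding equivalences for parallel solvers, for several objectives, and, with polylogarithmic bounds, for the model in which SAT calls are also charged.

**Keywords** optimization modulo theories; symbolic abstraction; model counting; derandomization; circuit lower bounds

## 1. Introduction

Many program analyses need the largest value of a linear term over the models of a formula. Best abstract transformers for template domains are the standard example. Li, Albarghouthi, Kincaid, Gurfinkel and Chechik [12] showed how to compute such values with an unmodified SMT solver. Their algorithm, SYMBA, reads the arithmetic atoms of the formula and leaves everything else to the solver. It therefore works over any background theory with a disjoint signature.

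***The Cost of Optimization*** The natural cost of such a procedure is its number of solver calls. SYMBA and the linear search of Sebastiani and Tomasi [16] move from one local optimum to a better one. The solver chooses the next model, so it can lead them through all $N$ local optima. Binary search is safe from this, but it pays one call for each of the $L$ bits of the objective.

Neither bound is the right one. Bisecting the sorted list of local optima takes about $\log N$ calls. This is about the number of arithmetic atoms at most, however large the numbers are. The list can be exponentially long, though, and the question is whether an efficient optimizer can approach this bound without writing it down.

***Optimization and Counting*** We show that, for deterministic optimizers, this is the same problem as derandomizing approximate model counting. Stockmeyer [20] approximates model counts using a SAT oracle and random hash functions. Whether the randomness can be removed has been open for four decades.

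It is not surprising that counting helps, since it locates medians. Our main point is the converse. *Any* deterministic optimizer that saves one call on instances with few local optima yields a deterministic approximate counter. This holds even if its queries use fresh variables, many copies of the formula, or its negation. That counter in turn yields an optimizer with $\log N+3$ calls, each of which only adds a bound on the objective.

***Contributions*** All results concern deterministic polynomial-time optimizers with black-box access to the background constraints. SAT calls are free unless we say otherwise.

- We prove the equivalence above, also for any fixed number of parallel solvers (Thm. 1).
- We measure the benefit of optimizing $k$ objectives together, which is SYMBA's distinguishing feature. For queries with one copy of the formula, it is a factor of $\Theta(\log k)$ in the worst case, once $L\ge2\log k$. Exploiting a small $N$ on top of this is again equivalent to deterministic counting (Thm. 2).
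- We prove an equivalence for polylogarithmic bounds when every SAT call is charged (Thm. 3).
- We show that two natural syntactic call bounds also imply exponential lower bounds for $\mathsf{E}^{\mathsf{NP}}$. One is polynomial in the number of binary variables of a mixed program. The other is polynomial and coefficient-independent in the presence of one integer variable (Thm. 4).

We do not decide whether the equivalent statements are true. They follow from standard hardness conjectures, so the results say what must be proved in order to beat binary search.

***Organization*** Sec. 2 illustrates the reduction. Sec. 3 defines the model and proves the main theorem. Sec. 4 gives the extensions. Sec. 5 and 6 discuss related work and open problems.

## 2. The Reduction by Example

### 2.1 From a Saved Call to a Missing Value

Let $t=4x_2+2x_1+x_0$ with each $x_i\in\{0,1\}$. Suppose the visible constraints permit the values $V=\{1,2,3,6\}$, and the background permits some nonempty subset of them. An optimizer that knows $V$ needs two calls instead of three. It asks for $t\ge3$, and then for $t\ge 6$ or $t\ge2$, depending on the answer.

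Now suppose that we have this optimizer but cannot list $V$. We run it and play the solver ourselves, keeping a *window*, initially $[0,8)$. If a query can be satisfied with values below the middle of the window, we satisfy it and move to the upper half. Otherwise we answer UNSAT and move to the lower half.

***First call*** The value 3 satisfies $t\geq3$. We return it, and the window becomes $[4,8)$.

***Second call*** No value below 6 satisfies $t\ge6$. We answer UNSAT, and the window becomes $[4,6)$.

The optimizer now stops. The backgrounds $\{3,4\}$ and $\{3,5\}$ both agree with our answers. If 4 and 5 were both in $V$, these backgrounds would have different optima, and the optimizer would be wrong on one of them. So one of the two is missing from $V$, and a SAT call tells us which.

### 2.2 From a Missing Value to a Count

Let $X$ be the set of models of a formula. Read each integer as a hash function with $j$ output bits, and let $V$ consist of the functions that have a collision on $X$. This is an existential condition, so a formula can express it. A value missing from $V$ is injective on $X$, which proves $|X|\le2^j$.

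Two things remain. The test must be sharp enough to approximate $|X|$, and $V$ must be very sparse whenever $X$ is small. Sec. 3.5 arranges both.

## 3. The Equivalence

### 3.1 Definitions

Logarithms are to base 2.

***Instances*** Let $\alpha$ be built with $\wedge$ and $\vee$ from Boolean literals and non-strict linear inequalities with rational coefficients over real variables. Let $u$ be a tuple of Boolean variables, and let $t$ be a linear term. An *instance* asks for the supremum $\mathsf{opt}\in\mathbb{Q}\cup\{\pm\infty\}$ of $t$ over the models of

$$\varphi\equiv\alpha\wedge R(u),\qquad R\subseteq\{0,1\}^{|u|}.$$

We call $(\alpha,u,t)$ the *visible part* and write $s$ for its length in bits. We call $R$ the *background*. For a combination of theories as in [12], $u$ names the atoms of the other theories, and $R$ is the set of their consistent truth assignments. Equally, $R$ can be a propositional conjunct that the optimizer does not read.

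***Local Optima*** The inequalities of $\alpha$ that hold at a model $p\models\alpha$ define a polyhedron. Let $\mathsf{loc}(p)$ be the maximum of $t$ on it, or $\infty$. This is computable in polynomial time by linear programming. Moving the real part of $p$ within the polyhedron preserves both $\alpha$ and $R(u)$. Hence

$$p\models\varphi\quad\text{implies}\quad t(p)\le\mathsf{loc}(p)\le\mathsf{opt},$$

and in that case a finite $\mathsf{loc}(p)$ is attained by a model of $\varphi$.

Let $V$ be the set of finite values of $\mathsf{loc}$ on models of $\alpha$, and put $N=\max(1,|V|)$. The elements of $V$ have polynomial length, and membership in $V$ is in $\mathsf{NP}$. Scaling, shifting and rounding give a strictly increasing, polynomial-time map $\mathsf{key}:V\to\{1,\dots,2^\lambda-1\}$, where $\lambda$ is polynomial in $s$.

An instance is *$L$-bit* if $t\in\{0,\dots,2^L-1\}$ in every model of $\alpha$. Then $t$ is constant on each of the polyhedra above, so $V$ is just the set of values of $t$. Binary search solves a satisfiable $L$-bit instance in $L$ calls.

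***Optimizers*** A *query* is any quantifier-free formula over Boolean variables, linear constraints and atoms $R(v)$, where $v$ is any tuple of $|u|$ Boolean variables. A *call* submits a query, and the solver returns a model of its choice or UNSAT. Models have size at most a fixed polynomial in the size of the query. This polynomial is large enough that every satisfiable conjunction of the query's literals has such a model.

An *optimizer* is a deterministic algorithm that receives the visible part, has a SAT oracle, and learns about $R$ only through calls. A clock stops it after a number of steps polynomial in $s$. It *solves* an instance if it outputs $\mathsf{opt}$ whatever models are returned. It has *width* $P$ if it works in *rounds* of at most $P$ simultaneous calls. For $P=1$, rounds are calls.

***Counters*** For a propositional formula $F(y,z)$, let $\mathsf{proj}(F)=\{y:\exists z\,F(y,z)\}$. By the Cook–Levin theorem, we can put any $\mathsf{NP}$ condition on $y$ in this form. An *approximate counter* is a deterministic algorithm with a SAT oracle that, given $F$ and an integer $K\geq1$, estimates $|\mathsf{proj}(F)|$ within a factor $1+1/K$ in time polynomial in $|F|$ and $K$.

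### 3.2 The Main Theorem

**Theorem 1.** *For every fixed integer $P\ge1$, the following are equivalent.*

*(a) There are $\varepsilon>0$ and an optimizer of width $P$ that, for all sufficiently large $L$, solves every satisfiable $L$-bit instance with $N\le2^{L^\varepsilon}$ in at most $(L-1)/\log(P+1)$ rounds.*

*(b) There is an optimizer of width $P$ that solves every instance in at most $\log N/\log(P+1)+3$ rounds, using only queries $\varphi\wedge t\ge c$ and $\varphi\wedge t>c$.*

*(c) An approximate counter exists.*

Clearly (b) implies (a), with $\varepsilon=1/2$. Sec. 3.3 proves that (c) implies (b). Sec. 3.4 and 3.5 prove that (a) implies (c).

### 3.3 From Counting to Optimization

The optimizer's state is a pair $\langle U,O\rangle$, initially $\langle-\infty,\infty\rangle$. Its *candidates* form the set $S=\{v\in V:U<v<O\}$. A call with *pivot* $c$ applies one of two rules:

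$$\frac{p\models\varphi\wedge t\ge c}{\langle U,O\rangle\to\langle\max(U,\mathsf{loc}(p)),\,O\rangle}\ \text{RAISE}\qquad\qquad\frac{\varphi\wedge t\ge c\ \text{ is UNSAT}}{\langle U,O\rangle\to\langle U,\,\min(O,c)\rangle}\ \text{LOWER}$$

When $S$ is empty, the optimizer returns $\infty$ if $U=\infty$. Otherwise it makes one last call, $\varphi\wedge t>U$. It returns $U$ if the answer is UNSAT, and $\infty$ if it is a model.

***Soundness*** Both rules preserve two facts: $U\le\mathsf{opt}$, and $t<O$ in every model of $\varphi$. If the last call is UNSAT, then $\mathsf{opt}=U$. If it returns $p$, then a finite $\mathsf{loc}(p)$ would belong to the empty set $S$. Hence $\mathsf{opt}=\mathsf{loc}(p)=\infty$.

***Termination*** The pivots are approximate quantiles of $S$.

**Lemma 1.** *Suppose an approximate counter exists. Given a state with $S\ne\emptyset$ and rationals $\beta,\eta\in(0,1)$, one can find $c\in S$ with*

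$$|\{v\in S:v<c\}|\le(\beta+\eta)|S|,\qquad|\{v\in S:v\le c\}|\ge(\beta-\eta)|S|.$$

*This takes no calls, and time polynomial in the input length and $1/\eta$ with a SAT oracle.*

*Proof.* Let $f(x)$ be the number of candidates with key at most $x$. Let $\tilde f(x)$ be the counter's estimate of it, within a factor $\gamma=1+\eta/3$. Put $\tau=\beta\tilde f(2^\lambda)$.

We have $\tilde f(0)=0<\tau\le\tilde f(2^\lambda)$. Bisection therefore finds $x$ with $\tilde f(x-1)<\tau\le\tilde f(x)$, even if $\tilde f$ is not monotone. Since $\gamma^2\le1+\eta$,

$$f(x-1)\le\gamma^2\beta|S|\le(\beta+\eta)|S|,\qquad f(x)\ge\gamma^{-2}\beta|S|\ge(\beta-\eta)|S|.$$

Use the SAT oracle to find the least candidate $c$ with key at least $x$, or the largest candidate if there is none. At most $f(x-1)$ candidates are smaller than $c$, and at least $f(x)$ are at most $c$. □

In each round, use pivots $c_1,\dots,c_P$ with $\beta=i/(P+1)$ for $c_i$, and $\eta=1/(4(P+1)(\lambda+2))$. After the round, every pivot is at most $U$ or at least $O$.

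Put $c_0=-\infty$ and $c_{P+1}=\infty$, and let $i\geq1$ be the first index with $c_i\ge O$. The remaining candidates lie strictly between $c_{i-1}$ and $c_i$. By Lemma 1, their number is at most

$$\Big(\frac1{P+1}+2\eta\Big)|S|=\frac{|S|}{P+1}\Big(1+\frac1{2(\lambda+2)}\Big).$$

Let $j=\lfloor\log N/\log(P+1)\rfloor+2\le\lambda+2$. After $j$ rounds, at most $e^{1/2}N(P+1)^{-j}<1$ candidates remain. The last call takes one more round. This proves (b).

### 3.4 From Optimization to Missing Values

Call a visible part *padded* for an optimizer $\mathcal A$ if $u=(v,w)$ and the following hold:

1. In every model of $\alpha$, $t=\mathsf{val}(v)$, where $\mathsf{val}$ is a given circuit with nonnegative integer output.
2. If $\alpha$ has a model with a given $v$, it has one with that $v$ and any $w$.
3. The number $2^{|w|}$ exceeds the time bound of $\mathcal A$ on this visible part.

**Lemma 2.** *Let $\mathcal A$ be an optimizer of width $P$. There is a deterministic polynomial-time algorithm with a SAT oracle that takes a padded visible part and unary integers $L,q$ with $2(P+1)^q\le2^L$, and outputs an integer $a\in[0,2^L-2]$ with the following property. If $\mathcal A$ solves every satisfiable instance with this visible part in at most $q$ rounds, then $a$ and $a+1$ are not both values of $t$ on models of $\alpha$.*

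*Proof.* We run $\mathcal A$ and answer its calls ourselves. We maintain a window $[a,b)$ and two lists $\mathit{In}$ and $\mathit{Out}$ of tuples. Initially the window is $[0,2^L)$ and the lists are empty. Write

$$R_c=\{(v,w):\mathsf{val}(v)<c\}\setminus\mathit{Out}.$$

We keep two invariants:

- **(I1)** $\mathit{In}\subseteq R_a$.
- **(I2)** All answers so far are correct for every background $R$ with $\mathit{In}\subseteq R\subseteq R_b$.

At the start of a round, put $g=\lfloor(b-a)/(P+1)\rfloor$. While the round has unanswered queries, put $c=a+g$ and ask:

> Is some unanswered query satisfiable for some $R$ with $\mathit{In}\subseteq R\subseteq R_c$?

This question is in $\mathsf{NP}$. A witness consists of a query, a small model, and truth values for its $R$-atoms. These truth values must agree on equal tuples, be true on $\mathit{In}$, and be false outside $R_c$.

*Case 1: there is a witness.* Answer that query with that model. Add the tuples declared true to $\mathit{In}$, add those declared false to $\mathit{Out}$, and set $a:=c$. The conditions on the witness give (I1). The family of backgrounds in (I2) has only shrunk, and all its members agree with the declared truth values. So (I2) holds.

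*Case 2: there is none.* Answer UNSAT to all remaining queries and set $b:=c$. Both invariants hold.

Each step answers at least one query, so $c$ never exceeds the left end of the round's initial window by more than $Pg$. Thus the windows are nested, and the round ends with $b-a\ge g$.

Stop when $\mathcal A$ halts or tries to begin round $q+1$, and output $a$. At this point $b-a\ge\lfloor2^L/(P+1)^q\rfloor\ge2$.

Suppose that $y\in\{a,a+1\}$ is the value of $t$ in a model of $\alpha$, and take $v$ from that model. The length of $\mathit{Out}$ is at most the time bound of $\mathcal A$, so some $w$ has $(v,w)\notin\mathit{Out}$. Let $R=\mathit{In}\cup\{(v,w)\}$.

This instance is satisfiable, and its optimum is $y$ by (I1). By (I2), all our answers are correct for it. Under the hypothesis on $\mathcal A$, the simulated run must therefore have halted with output $y$. This cannot hold for both choices of $y$. □

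The backgrounds in this proof have polynomial size, so they can be written as short propositional formulas. This also explains why $N$ must be measured on the visible part. If $\alpha$ permits all $2^L$ values, the proof forces $L$ sequential calls on an instance where $\varphi$ permits only polynomially many.

An *$\varepsilon$-avoider* is a deterministic polynomial-time algorithm with a SAT oracle that takes $F(y,z)$ with $|y|=L$. It either outputs a string outside $\mathsf{proj}(F)$ or fails. It must not fail when $L$ is sufficiently large and $|\mathsf{proj}(F)|\le2^{L^\varepsilon}$.

**Lemma 3.** *If (a) holds with $\varepsilon$, then an $\varepsilon$-avoider exists.*

*Proof.* Put $F$ in negation normal form and define

$$\alpha\equiv F(y,z)\wedge\bigwedge_{i<L}\big((y_i\wedge x_i=1)\vee(\neg y_i\wedge x_i=0)\big),\qquad t=\sum_{i<L}2^ix_i.$$

Let $u=(y,w)$, where $w$ consists of $|F|+L$ fresh variables. For large $L$, this visible part is padded. It is $L$-bit, and $V$ is $\mathsf{proj}(F)$ read in binary.

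Apply Lemma 2 with $q=\lfloor(L-1)/\log(P+1)\rfloor$. Test $a$ and $a+1$ for membership in $\mathsf{proj}(F)$. Output the first non-member, or fail if both are members. □

### 3.5 From Missing Values to Counting

We use the following explicit dispersers.

**Fact** (Saks, Srinivasan and Zhou [15]). *Fix $\varepsilon\in(0,1]$. For all sufficiently large $L$ and all $r\le L^{\varepsilon/2}$, a polynomial-time algorithm maps each $y\in\{0,1\}^L$ to a list $\Gamma(y)$ of $r$-bit strings, so that $|\bigcup_{y\in Y}\Gamma(y)|\ge2^{r-1}$ whenever $|Y|\ge2^{L^\varepsilon}$.*

The next proof combines them with Sipser's hashing test [19] and Stockmeyer's powering argument [20].

**Lemma 4.** *If an $\varepsilon$-avoider exists for some $\varepsilon>0$, then an approximate counter exists.*

*Proof.* We may assume $\varepsilon\le1$. Let $X=\mathsf{proj}(F)\subseteq\{0,1\}^\ell$. One SAT call detects $X=\emptyset$, so assume that $X$ is nonempty.

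Fix $j\in\{1,\dots,\ell+1\}$. A string of $r=(\ell+2)\ell j$ bits describes $\ell+2$ linear maps $h_i:\mathbb F_2^\ell\to\mathbb F_2^j$. Call it *crowded* if there is $x\in X$ such that, for every $i$, some $x_i\in X\setminus\{x\}$ has $h_i(x_i)=h_i(x)$. This is an $\mathsf{NP}$ condition. It has two properties.

1. If some string is not crowded, then $|X|\le(\ell+2)2^j$. Indeed, each element of $X$ is then the only element of $X$ in a fibre of some $h_i$.
2. If $|X|\le2^{j-1}$, then at most a quarter of the strings are crowded. A fixed $x$ has a collision under a random $h_i$ with probability at most $1/2$, independently for each $i$. The union bound over $x$ gives $2^\ell2^{-(\ell+2)}$.

Choose a sufficiently large $L\ge r^{2/\varepsilon}$, polynomial in $r$, and let

$$Y_j=\{y\in\{0,1\}^L:\text{every string in }\Gamma(y)\text{ is crowded}\}.$$

The lists have polynomial length, so membership in $Y_j$ is an $\mathsf{NP}$ condition. Run the avoider on $Y_j$.

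If it succeeds, then $|X|\le(\ell+2)2^j$ by property 1. If $|X|\le2^{j-1}$, then property 2 and the Fact give $|Y_j|<2^{L^\varepsilon}$, so it does succeed. In particular, it succeeds for $j=\ell+1$. The least successful $j$ satisfies

$$2^{j-2}<|X|\le(\ell+2)2^j.$$

Thus $2^j$ estimates $|X|$ within a factor $\ell+4$.

To count $Z\subseteq\{0,1\}^n$ more accurately, apply this to the Cartesian power $X=Z^D$. Then $2^{j/D}$ estimates $|Z|$ within a factor $(nD+4)^{1/D}$. This is at most $1+1/(3K)$ for some $D$ polynomial in $n$ and $K$. Output a rational number within a factor $1+1/(3K)$ of $2^{j/D}$. □

This completes the proof of Thm. 1. Recall that $\mathsf{E}^{\mathsf{NP}}$ is deterministic time $2^{O(n)}$ with a SAT oracle.

**Corollary 1.** *Statement (a) implies $\mathsf{BPP}\subseteq\mathsf{P}^{\mathsf{NP}}$. It also implies that some language in $\mathsf{E}^{\mathsf{NP}}$ needs Boolean circuits of size $2^{\Omega(n)}$ at all large input lengths.*

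*Proof.* An approximate counter distinguishes acceptance probability at least $2/3$ from at most $1/3$. For the second claim, let $L=2^n$. The truth tables of circuits of size $2^{\varepsilon n/2}$ form an $\mathsf{NP}$ set with at most $2^{L^\varepsilon}$ elements, for large $n$. The avoider finds a different truth table in time $2^{O(n)}$. □

## 4. Extensions

In this section optimizers have width 1.

### 4.1 Many Objectives

SYMBA maximizes $t_1,\dots,t_k$ over the same formula and lets one call serve them all. Its implementation uses *plain* queries, those of the form $\varphi\wedge\psi$ where $R$ does not occur in $\psi$. Let $N$ now bound the number of local optima of each objective.

**Theorem 2.** *Consider optimizers that use only plain queries.*

1. *If an approximate counter exists, then $k\ge2$ objectives can be optimized with $O(k+k\log N/\log k)$ calls.*
2. *Fix $k\ge2$ and $\varepsilon>0$. Suppose that, for all large $L$, some optimizer solves every satisfiable instance with $k$ $L$-bit objectives and $N\le2^{L^\varepsilon}$ in at most $k(L-\log k)/\log(2k)$ calls. Then an approximate counter exists.*

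*Proof.* (1) For $k<256$, treat the objectives separately. Otherwise put $g=\lfloor k^{1/4}\rfloor\ge4$. Keep a state and a candidate set $S_i$ for each objective, as in Sec. 3.3. Call $i$ *open* if $S_i\ne\emptyset$.

While at least $g^2$ objectives are open, choose their pivots $c_i$ by Lemma 1, with $\beta=1-1/g$ and $\eta=1/(2g)$. Submit

$$\varphi\wedge\bigvee_{i\text{ open}}t_i\ge c_i.$$

On UNSAT, LOWER applies to every open objective, and each $S_i$ keeps at most a fraction $1-1/(2g)$ of its elements. On a model, RAISE applies to some open objective, whose $S_i$ keeps at most a fraction $3/(2g)$.

The sum $\sum_{i\text{ open}}\ln|S_i|$ starts at most at $k\ln N$, never increases, and is nonnegative. Each call either closes an objective or lowers the sum by at least $\min(g/2,\ln(2g/3))=\Omega(\log k)$. This phase therefore respects the bound.

Fewer than $\sqrt k$ objectives remain open, and we treat them separately. Together with the last call for each objective, this costs $O(k+\sqrt k\log N)$ calls.

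(2) We build an $\varepsilon/2$-avoider. Modify the formula of Lemma 3 so that $u=(i,y)$, where $i$ encodes an index in $\{1,\dots,k\}$. Let $t_i=y$, and let the other objectives be 0. Then $N\le|\mathsf{proj}(F)|+1$.

Keep a list $\mathit{In}$ and, for each $i$, a window $[a_i,b_i)$, initially $[0,2^L)$. Call $i$ *live* if $b_i-a_i\ge k$. The invariants are that $(i,y)\in\mathit{In}$ implies $y<a_i$, and that all answers are correct whenever

$$\mathit{In}\subseteq R\subseteq\mathit{In}\cup\{(i,y):i\text{ live},\ y<b_i\}.$$

Given a query, put $c_i=b_i-\lfloor(b_i-a_i)/k\rfloor$ for each live $i$. Use the SAT oracle to solve the query for the background $\mathit{In}\cup\{(i,y):i\text{ live},\ y<c_i\}$.

- If there is no model, answer UNSAT and set $b_i:=c_i$ for all live $i$.
- If there is a model, return it. If its tuple $(i,y)$ is new, add it to $\mathit{In}$ and set $a_i:=c_i$.

The invariants are preserved because $R$ occurs only once, positively. The product of the window lengths shrinks by a factor of at most $(1-1/k)^{-k}\le4$ in the first case, and at most $2k$ in the second.

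After at most $k(L-\log k)/\log(2k)$ calls, the product is still at least $k^k$. So some $i$ is live. As in Lemma 2, if $\mathsf{proj}(F)$ is sparse and contained both $a_i$ and $a_i+1$, the same run would have to output both as the optimum of $t_i$. This gives the avoider, and Lemma 4 applies. □

Without the restriction on $N$, both arguments become unconditional. In part 1, take all $L$-bit numbers as candidates, so that quantiles are trivial. In part 2, take $F\equiv\mathit{true}$. Hence, for $L\ge2\log k$, optimizing $k$ $L$-bit objectives takes $\Theta(kL/\log k)$ plain calls in the worst case, against $kL$ for separate searches.

### 4.2 Charging Every Call

The free SAT oracle strengthens the implication from (a) to (c), but it weakens (b). There is also an equivalence without it.

**Theorem 3.** *The following are equivalent.*

*(d) Some optimizer without a SAT oracle solves every instance in $(\log N+\log s)^{O(1)}$ calls, purely propositional calls included.*

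*(e) Some approximate counter uses, in place of its oracle, $(n+K+\log|F|)^{O(1)}$ calls to an arbitrary model-producing SAT solver, where $n$ is the number of projected variables.*

The proof is in the appendix.

### 4.3 Syntactic Bounds

The parameter $N$ is semantic. One might hope to escape Corollary 1 by asking only for a bound in terms of the shape of the formula.

Call $\alpha$ a *mixed program with $d$ binary variables* if it is a conjunction of linear inequalities and $d$ constraints $(b\wedge x=1)\vee(\neg b\wedge x=0)$, and $u$ consists of these variables $b$. Such a formula has $N\le2^d$.

**Theorem 4.**

1. *Suppose some optimizer solves every mixed program with $d$ binary variables and coefficients in $\{0,\pm1,\pm2\}$ in $d^{O(1)}$ calls. Then $\mathsf{E}^{\mathsf{NP}}$ needs Boolean circuits of size $2^{\Omega(n)}$.*
2. *Allow integer variables in instances and queries. Let $m$ be the length of the visible part when each numeral counts as one symbol. Suppose some optimizer solves every instance with one integer variable in $m^{O(1)}$ calls. Then $\mathsf{E}^{\mathsf{NP}}$ needs Boolean branching programs of size $2^{\Omega(n)}$.*

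The proof is in the appendix. Part 2 bears on the extension to integers proposed in [12]. SYMBA's termination argument does not depend on the coefficients. An integer version that keeps this independence, and makes the bound polynomial, would prove such a lower bound.

## 5. Related Work

***Optimization Modulo Theories*** Our model abstracts SYMBA [12], whose authors list integer objectives and parallel execution as future work. Linear and binary search for rational objectives are due to Sebastiani and Tomasi [16]. Later work treats mixed arithmetic and several objectives [17], general orders [21], and parallel optimization of bit-vector transformers [22]. We know of no earlier characterization of when the call bound of binary search can be improved. Implementations that work inside the solver and inspect the whole formula fall outside our model.

***Reducing Optimization to Decision*** Krentel [11] classified optimization problems by their number of $\mathsf{NP}$ queries. For a linear objective in $d$ binary variables, the rounding of Frank and Tardos [6] leaves weights of $O(d^3)$ bits, so a deterministic search needs $d^{O(1)}$ calls. Thm. 4 shows what it would take to extend this to programs with continuous variables. Hirsch and Volkovich [8] use approximate counting to find the minimum of an implicit linear order. Sec. 3.3 is in the same spirit, and the proof of Thm. 3 adapts their method of fixing bits by average rank.

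***Approximate Counting*** Randomized counting with a SAT oracle goes back to Sipser and Stockmeyer [19, 20] and underlies practical counters [3]. With random bits, such a counter can replace the deterministic one in Sec. 3.3. Statement (c) holds if $\mathsf E$ needs exponential-size nondeterministic circuits [13, 18]. Aydınlıoğlu, Gutfreund, Hitchcock and Kawachi [2] proved that deterministic counting implies exponential circuit lower bounds for $\mathsf{E}^{\mathsf{NP}}$. Making errors extremely rare with dispersers is also an established technique [7, 13], and Lemma 4 assembles these known ideas. The new link is that an arbitrary optimizer supplies the avoider.

***Adversaries and Lower Bounds*** Answering an existential query by fixing only the part of the oracle that one witness touches is a classical device [1, 5]. Klivans, Kothari and Oliveira [9] turn deterministic learning algorithms into hard functions by running them against an adversary. Lemma 2 is an analogue for optimizers, and it loses only one bit of the objective per call. Missing values of circuits are the subject of range avoidance [10]. Near-maximum circuit lower bounds are known for classes above $\mathsf{E}^{\mathsf{NP}}$ [4, 14]. For $\mathsf{E}^{\mathsf{NP}}$ itself, we know of no superpolynomial lower bound against general Boolean circuits or branching programs.

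## 6. Conclusions and Future Work

For deterministic black-box optimizers with a SAT oracle, there are only two possibilities. Either binary search cannot be improved by a single call on instances with $2^{L^\varepsilon}$ local optima, or $\log N+3$ calls always suffice. The second holds exactly when approximate model counting can be derandomized.

Two questions remain open. The first is whether the equivalence survives when the optimizer may read the background. The second is whether pure linear real arithmetic admits a deterministic call bound polynomial in the number of atoms. Statement (c) implies such a bound, but our converse for coefficient-independent bounds needs an integer variable.

## 7. Appendix

***Proof of Thm. 3*** **(d) ⇒ (e).** Let the bound in (d) be $(\log N+\log s)^c$ with $c\geq1$, and put $\varepsilon=1/(2c)$. Follow the proof of Lemma 4, treating each $Y_j$ by the construction of Lemma 3.

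The visible part has size $s$ polynomial in $|F|$, $K$ and $L$. We can therefore choose a large $L$, polynomial in $n+K+\log|F|$, with both $r\le L^{\varepsilon/2}$ and $\log s\le L^\varepsilon$. If $|Y_j|\le2^{L^\varepsilon}$, the optimizer makes at most $(2L^\varepsilon)^c\le L-1$ calls. So Lemma 2 applies with $q=L-1$.

Its simulation uses one model-producing SAT call per simulated call, and it works with any witness. Two further calls test $a$ and $a+1$. The whole counter thus uses $O(\ell L)$ calls, as required.

**(e) ⇒ (d).** We first give the elements of $V$ short labels. View $\mathsf{key}(v)$ as a polynomial over $\mathbb F_2$ of degree less than $\lambda$. For $\rho\in\mathbb F_{2^b}$, let the *label* of $v$ be the value of this polynomial at $\rho$. Call $\rho$ *bad* if two elements of $V$ get the same label. This is an $\mathsf{NP}$ condition, and at most $\lambda N^2$ points are bad.

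Try $b=1,2,\dots$, taking all counts within a factor $\gamma=1+1/(8b)$. Fix the bits of $\rho$ one at a time, always choosing the half with the smaller estimated number of bad points. Each step multiplies the number of remaining bad points by at most $\gamma^2/2$. Since $\gamma^{2b}<2$, the result is not bad once $2^b\ge2\lambda N^2$. One SAT call checks the result, so we stop with $b=O(\log N+\log s)$.

We can now count values, or triples of values, through their labels, using at most $3b$ projected variables. For nonempty $X\subseteq S$, define

$$\mathsf{score}(X)=\frac{|\{(v,x,v')\in S\times X\times S:\ v\le x\le v'\}|}{|X|}.$$

Then $\mathsf{score}(S)=(|S|+1)(|S|+2)/6\ge|S|^2/6$.

Start with $X=S$ and split it by successive label bits. One nonempty part always has score at least $\mathsf{score}(X)$. Choosing the nonempty part with the larger estimated score loses a factor of at most $\gamma^4$. After $b$ steps we reach a singleton $\{c\}$ with score at least $|S|^2/(6e^{1/2})\ge|S|^2/10$. One SAT call recovers $c$ from its label.

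At least a tenth of the candidates are at most $c$, and at least a tenth are at least $c$. Either rule of Sec. 3.3 therefore removes a tenth of $S$. So $O(1+\log N)$ pivots suffice. Each pivot, and each test of whether $S$ is empty, costs $(\log N+\log s)^{O(1)}$ calls. □

***Proof of Thm. 4*** In both parts, let $c\ge1$ be the exponent of the call bound and put $L=2^n$, for large $n$. The visible part will have size $2^{O(n)}$, so $n^2$ unconstrained bits $w$ suffice for padding. We apply Lemma 2 with $q=L-1$. With a SAT call to choose between $a$ and $a+1$, it gives an integer $y<2^L$ that is not a value of $t$, in time $2^{O(n)}$.

**(1)** Let $v$ describe a circuit with $n$ inputs and at most $2^{n/(3c)}$ gates. Then $d=|v|+|w|\le2^{2n/(3c)}$, so $d^c\le L-1$.

A circuit of size $2^{O(n)}$ maps $v$ to the truth table that it describes, and maps invalid descriptions to zero. Give each gate of this circuit a real variable. Encode negation by $z=1-x$, and conjunction by

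$$z\ge0,\qquad z\le x,\qquad z\le x',\qquad z\ge x+x'-1.$$

On binary inputs, these constraints force the correct value of every gate. Equations $h_{i+1}=2h_i+z_i$, with $h_0=0$, assemble the output bits into the objective $t=h_L$.

This is a mixed program of the required form. The missing value $y$ is a truth table with no circuit of size $2^{n/(3c)}$.

**(2)** Lemma 2 remains valid, because mixed integer linear constraints also have models of polynomial size.

Index the first $2^n$ primes as $p_j$, for $j\in\{0,1\}^n$. Each is smaller than $2^{2n}$, and their product $M$ is at least $2^L$. By the Chinese remainder theorem, compute $e_1,\dots,e_n\in[0,M)$ with

$$e_i\equiv j_i\pmod{p_j}\qquad\text{for all }j.$$

Put $\sigma=\lfloor2^{n/(5c)}\rfloor$, and let $v$ describe a branching program on nodes $0,\dots,\sigma-1$. Nodes 0 and 1 are the sinks. Every other node $\nu$ has a label $(i,\nu_0,\nu_1)$ with $\nu_0,\nu_1<\nu$. On input $j$, it moves to $\nu_{j_i}$.

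Introduce real variables $z_\nu$, with $z_0=0$ and $z_1=1$. For each $\nu\ge2$, let $\alpha$ contain the disjunction, over all labels, of

$$(v\text{ gives }\nu\text{ the label }(i,\nu_0,\nu_1))\ \wedge\ z_\nu=(1-e_i)z_{\nu_0}+e_iz_{\nu_1}.$$

By induction, $z_\nu$ is an integer, and $z_\nu\bmod p_j$ is the bit computed from node $\nu$ on input $j$. With one integer variable $\kappa$, add the constraint $0\le t\le M-1$, where

$$t=\sum_{l<2n}2^lz_{\sigma-1-l}-M\kappa.$$

Then $t$ is a function of $v$ computable in time $2^{O(n)}$. Also $m\le\sigma^4$, so $m^c\le L-1$.

Take the missing value $y<2^L\leq M$, and let $f(j,l)$ be bit $l$ of $y\bmod p_j$. Suppose that each of the $2n$ functions $f(\cdot,l)$ had a branching program with at most $\sigma/(4n)$ nodes. We could combine them into one program on $\sigma$ nodes, whose last $2n$ nodes compute these functions. Its objective value would be congruent to $y$ modulo every $p_j$, and hence equal to $y$. This is a contradiction.

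So $f$ needs more than $\sigma/(4n)$ nodes. For input length $n'$, use $n=\lfloor n'/2\rfloor$ and ignore surplus input bits. This gives the required language in $\mathsf{E}^{\mathsf{NP}}$. □
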